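# A Short Regret Analysis of Gaussian Posterior Sampling Algorithms for Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns Thompson Sampling with Gaussian priors on $K$-armed bandits with rewards in $[0,1]$. Hu et al. (2024) bounded its problem-dependent regret, with leading coefficient $1270$, through a long case analysis. We give a one-page proof of the stronger bound $\sum_{i:\Delta_i>0}\big[(10\ln(1+T\Delta_i^2/10)+21)/\Delta_i+\Delta_i\big]$ and of the worst-case bound $21\sqrt{KT\ln K}$. Here $T$ is the horizon and $\Delta_i$ is the gap of arm $i$. The proof rests on Hoeffding's lemma, elementary Gaussian integrals and two applications of Jensen's inequality. It needs no confidence events and no sample-size cut-offs. The same lemmas also give the regret bounds of Hu et al. for their algorithms TS-MA-$\alpha$ and TS-TD-$\alpha$.

## 1 Introduction

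In a stochastic bandit problem, a learner repeatedly chooses one of $K$ arms and sees a random reward from that arm only. It must try uncertain arms often enough to find the best one, without paying too much for these trials. Upper confidence bound algorithms do so by adding a deterministic bonus to each empirical mean (Auer et al., 2002). Thompson Sampling with Gaussian priors adds Gaussian noise instead (Agrawal and Goyal, 2017).

The main theorem of Hu et al. (2024, Theorem 1) states that the regret of the latter algorithm is at most

$$
\sum_{i:\Delta_i>0}\left[\frac{1270\ln\big(T\Delta_i^2+100^{1/3}\big)}{\Delta_i}+\frac{182.5}{\Delta_i}+\Delta_i\right],\tag{1}
$$

and is $O(\sqrt{KT\ln K})$ in the worst case. A proof has to control two things: an optimal arm whose samples are too low, and a sub-optimal arm whose samples are too high. Their proof defines, for each of the two, a number of observations that counts as sufficient, and argues separately before and after it is reached. We replace each of these arguments by one moment computation.

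**Overview of Contribution 1.** The cost of low samples is governed by the Gaussian odds $\Phi(x)/\Phi(-x)$, evaluated at the optimal arm's estimation error. We show that these odds lie below an average of exponentials $e^{\lambda x}$ with $\lambda\ge\sqrt{2/\pi}$, on the whole real line. Hoeffding's lemma then bounds their expectation directly, and the bound is summable over the number of observations.

**Overview of Contribution 2.** For the number $B$ of pulls of a sub-optimal arm that come with a high sample, we bound an exponential moment: $\mathbb E[e^{cB}]\le 1+cT$ with $c=\Delta_i^2/10$. Taking logarithms gives the term $\ln(1+T\Delta_i^2/10)$, with no confidence level to choose.

## 2 Learning Problem

Arm $i\in\{1,\dots,K\}$ has a reward distribution on $[0,1]$ with mean $\mu_i$. Arm $1$ has the largest mean, not necessarily uniquely, and $\Delta_i:=\mu_1-\mu_i$. The learner pulls arm $i_t$ in round $t$, and $n_i(t)$ counts the pulls of arm $i$ in rounds $1,\dots,t$. The regret is

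$$
\mathcal R(T)=\sum_i\Delta_i\,\mathbb E[n_i(T)].
$$

We assume $T>K\ge2$. If $T\le K$, no arm is pulled twice and Theorem 1 below is trivial.

Each arm is given an independent i.i.d. sequence of rewards in advance, and its $s$-th pull reveals the $s$-th entry. This standard construction leaves the law of the interaction unchanged (Lattimore and Szepesvári, 2020, Section 4.6). The average $\hat\mu_{i,s}$ of the first $s$ entries is therefore defined for every $s\ge1$.

## 3 Related Work

**Analyses of the same algorithm.** Agrawal and Goyal (2017) charge pulls of a sub-optimal arm to pulls of the optimal arm, at a price equal to the odds of a low sample. They bound the expected odds through the tail of a geometric waiting time. Hu et al. (2024) follow this plan and reduce the uniform bound on the expected odds to $29$. Hu et al. (2025, Lemma C.1) reduce it to $12.34$, still with a separate estimate for large sample sizes.

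We keep the charging step of Agrawal and Goyal, reproved as (4) below, and their passage from problem-dependent to worst-case regret. Splitting the rounds according to the largest sample appears in Honda and Takemura (2014).

**Other analyses of randomized exploration.** Lattimore and Szepesvári (2020, Theorem 36.2) state the charging argument for general sampling distributions, with the sub-optimal arm's tail probability cut at $1/T$. Baudry et al. (2023) obtain simpler proofs for a modified selection rule.

Horizon-free bounds on the summed odds are known when the sampling noise is wider than the estimation error (Jin et al., 2021; Wang et al., 2025). The compact analysis of Wang et al., for Gaussian samples around a stochastic-approximation estimate, is the closest to ours. It combines an anti-concentration bound with an exponential moment of the squared error. Its conclusions involve $\ln(eT)$ and $\sqrt{KT\ln(eT)}$, so they imply neither (1) nor the $\sqrt{KT\ln K}$ rate.

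**Tools.** For $x\ge0$, the Jensen step in Lemma 2 is equivalent to the bound $\Phi(-x)\ge\frac12e^{-x^2/2-\sqrt{2/\pi}\,x}$ of Mastin and Jaillet (2013). Averaging exponentials over their parameter is the idea behind the method of mixtures (Robbins and Siegmund, 1970). The supermartingale in Lemma 4 is standard in bandit theory (see, e.g., Garivier and Cappé, 2011). Passing from an exponential moment to a mean is familiar from maximal inequalities. To our knowledge, these tools have not previously been applied to Thompson Sampling in the form of Lemmas 2 and 4.

## 4 Algorithms

Let $\mathcal F_t$ be generated by everything the learner has drawn or observed up to the end of round $t$. We write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on $\mathcal F_{t-1}$. Let $Z$ be a standard Gaussian variable independent of everything else, let $\Phi$ be its distribution function, and set

$$
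m:=\mathbb E|Z|=\sqrt{2/\pi},\qquad \Lambda:=|Z|+m .
$$

### 4.1 Vanilla Thompson Sampling

> **Algorithm 1** (Agrawal and Goyal, 2017, as stated by Hu et al., 2024).
> Pull each arm once. In each round $t>K$, draw $\theta_j(t)\sim\mathcal N\big(\hat\mu_{j,n_j(t-1)},\,1/n_j(t-1)\big)$ independently for all arms $j$, and pull $i_t\in\arg\max_j\theta_j(t)$.

**Theorem 1.** *Algorithm 1 satisfies*

$$
\mathcal R(T)\le\sum_{i:\Delta_i>0}\left[\frac{10\ln\big(1+T\Delta_i^2/10\big)}{\Delta_i}+\frac{21}{\Delta_i}+\Delta_i\right]\tag{2}
$$

*and $\mathcal R(T)\le21\sqrt{KT\ln K}$.*

**Comparison with Hu et al. (2024).** Each term of (2) is at most the corresponding term of (1), so Theorem 1 contains their theorem. The two proofs of the problem-dependent bound compare as follows.

| | Hu et al. (2024) | This paper |
|---|---|---|
| Terms bounding the pulls of an arm | four | two, plus the initial pull |
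| Concentration events | two | none |
| Sample-size cut-offs | two | none |
| Separate case for small gaps | yes | no |
| Expected odds | waiting-time tails on three ranges, in each of two regimes | one inequality on $\mathbb R$ |
| Quoted concentration tools | Hoeffding's inequality, upper and lower Gaussian tail bounds | Hoeffding's lemma |

Theorem 1 follows from three lemmas.

**Lemma 2 (Gaussian odds).** *For every real $x$, we have $\Phi(x)/\Phi(-x)\le\mathbb E[e^{\Lambda x}]$.*

**Lemma 3 (Under-estimation).** *For $\varepsilon>0$, let $A$ count the rounds $K<t\le T$ with $\max_j\theta_j(t)\le\mu_1-\varepsilon$. Then $\mathbb E[A]\le 21/(4\varepsilon^2)$.*

**Lemma 4 (Over-estimation).** *For $\varepsilon>0$ and an arm $i$, let $B$ count the rounds $K<t\le T$ with $i_t=i$ and $\theta_i(t)>\mu_i+\varepsilon$. Let $c=2\varepsilon^2/5$. Then $\mathbb E[B]\le\ln(1+cT)/c$.*

**Discussion of the lemmas.** The odds grow roughly like $e^{x^2/2}$ as $x\to+\infty$ and vanish as $x\to-\infty$. Lemma 2 captures both features at once. Its exponent is linear in $x$, which is the form Hoeffding's lemma accepts. In Lemma 4, a high sample drawn after $n$ observations receives weight $e^{cn}$. The expected weight of each round is at most $1$, while the $k$-th counted pull has weight at least $e^{ck}$. Only logarithmically many such pulls fit into an expected total weight of $T$.

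### 4.2 TS-MA-$\alpha$ and TS-TD-$\alpha$

Hu et al. (2024) also propose two algorithms that reuse samples. Fix $\alpha\in[0,1]$ and let

$$
\phi=\big\lfloor4\sqrt{2e\pi}\;T^{(1-\alpha)/2}\ln^{(3-\alpha)/2}(T)\big\rfloor .
$$

Both algorithms pull each arm once and thereafter pull an arm with the largest index $\theta_j(t)$. An arm $j$ with $s$ observations takes independent draws from $\mathcal N(\hat\mu_{j,s},\ln^\alpha(T)/s)$.

- In **TS-MA-$\alpha$**, the arm makes $\phi$ draws after each pull. Their maximum is its index until its next pull.
- In **TS-TD-$\alpha$**, the index is a fresh draw in each round until $\phi$ draws have been made since the arm's last pull. From then until its next pull, the index is the maximum of $0$ and those draws.

**Theorem 5.** *Both algorithms satisfy*

$$
\mathcal R(T)\le\sum_{i:\Delta_i>0}\left[\ln^\alpha(T)\,\frac{10\ln\big(1+\phi T\Delta_i^2/10\big)+23}{\Delta_i}+2\Delta_i\right]=\sum_{i:\Delta_i>0}O\!\left(\frac{\ln^{1+\alpha}(T)}{\Delta_i}\right)
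$$

*and $\mathcal R(T)=O\big(\sqrt{KT\ln^{1+\alpha}(T)}\big)$.*

This recovers Theorems 3 and 4 of Hu et al. (2024) by a single argument. It is not needed for Theorem 1.

## 5 Discussion and future work

The proof of (2) uses boundedness only through Hoeffding's lemma, so (2) holds for all sub-Gaussian rewards with variance proxy $1/4$. We have not optimized the constants. For any $\rho\in(0,1)$, one may apply Lemma 3 with $\varepsilon=\rho\Delta_i$ and Lemma 4 with $\varepsilon=(1-\rho)\Delta_i$. Letting $T\to\infty$ and then $\rho\to0$ gives

$$
\limsup_{T\to\infty}\frac{\mathcal R(T)}{\ln T}\le\sum_{i:\Delta_i>0}\frac{5}{2\Delta_i}.
$$

Lemma 2 relies on the form of the Gaussian density. We leave open whether an analogue gives an equally short proof for Beta priors.

# Supplementary Material

Appendix A lists the standard facts we use. Appendix B contains the complete proof of Theorem 1, and Appendix C proves Theorem 5.

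## A Useful Facts

**Fact 6 (Hoeffding, 1963).** If $X\in[0,1]$ has mean $\mu$, then $\mathbb E[e^{\lambda(X-\mu)}]\le e^{\lambda^2/8}$ for all real $\lambda$.

Appendix C also uses the tail form. If $\hat\mu$ is the average of $s$ i.i.d. variables in $[0,\ell]$ with mean $\mu$, then $\mathbb P\{\sqrt s(\mu-\hat\mu)>u\}\le e^{-2u^2/\ell^2}$ for $u\ge0$.

**Fact 7 (Gaussian integrals).** For all real $\lambda$, $\mathbb E[e^{\lambda Z}]=e^{\lambda^2/2}$. Also, $\mathbb E[e^{Z^2/4}]=\sqrt2$.

## B Proofs for Theorem 1

### B.1 Proofs for Lemmas 2, 3 and 4

**Proof of Lemma 2.** For every real $x$,

$$
\Phi(x)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-(z-x)^2/2}\,dz=\tfrac12\,e^{-x^2/2}\,\mathbb E\big[e^{x|Z|}\big].\tag{3}
$$

Jensen's inequality gives $\mathbb E[e^{-x|Z|}]\ge e^{-mx}$. Hence

$$
\frac{\Phi(x)}{\Phi(-x)}=\frac{\mathbb E[e^{x|Z|}]}{\mathbb E[e^{-x|Z|}]}\le e^{mx}\,\mathbb E\big[e^{x|Z|}\big]=\mathbb E\big[e^{\Lambda x}\big].\qquad\blacksquare
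$$

**Proof of Lemma 3.** Put $y=\mu_1-\varepsilon$, $x_s=\sqrt s\,(y-\hat\mu_{1,s})$ and $r_s=\Phi(x_s)/\Phi(-x_s)$. Given $\mathcal F_{t-1}$, the sample $\theta_1(t)$ is independent of the other samples, and the odds of the event $\theta_1(t)\le y$ are $r_{n_1(t-1)}$. Therefore

$$
\mathbb P_t\Big\{\max_j\theta_j(t)\le y\Big\}
=r_{n_1(t-1)}\,\mathbb P_t\Big\{\theta_1(t)>y\ge\max_{j\ne1}\theta_j(t)\Big\}
\le r_{n_1(t-1)}\,\mathbb P_t\{i_t=1\}.\tag{4}
$$

Different pulls of arm $1$ have different values of $n_1(t-1)$, so

$$
\mathbb E[A]\le\mathbb E\Big[\sum_{t=K+1}^Tr_{n_1(t-1)}\mathbf 1\{i_t=1\}\Big]\le\sum_{s\ge1}\mathbb E[r_s].
$$

Fact 6, applied to $s$ independent rewards, gives $\mathbb E[e^{\lambda x_s}]\le e^{\lambda^2/8-\lambda\varepsilon\sqrt s}$ for every fixed $\lambda$. We apply Lemma 2, condition on $\Lambda$, and then use $\Lambda^2\le2Z^2+2m^2$ and $\Lambda\ge m$:

$$
\mathbb E[r_s]\le\mathbb E\big[e^{\Lambda x_s}\big]\le\mathbb E\big[e^{\Lambda^2/8-\Lambda\varepsilon\sqrt s}\big]\le\mathbb E\big[e^{(Z^2+m^2)/4}\big]\,e^{-m\varepsilon\sqrt s}.
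$$

By Fact 7, the last expectation equals $\sqrt2\,e^{1/(2\pi)}<5/3$. Thus

$$
\mathbb E[A]\le\frac53\int_0^\infty e^{-m\varepsilon\sqrt s}\,ds=\frac53\cdot\frac{2}{m^2\varepsilon^2}=\frac{5\pi}{3\varepsilon^2}<\frac{21}{4\varepsilon^2}.\qquad\blacksquare
$$

**Proof of Lemma 4.** Let $\lambda=4\varepsilon/5$, so that $c=\lambda\varepsilon-5\lambda^2/8$. Let $M_t$ be the product of $e^{\lambda(X-\mu_i)-\lambda^2/8}$ over the rewards $X$ received from arm $i$ in rounds $1,\dots,t$. By Fact 6, each new factor has conditional mean at most $1$, so $\mathbb E[M_t]\le1$.

For $t>K$, write $n=n_i(t-1)$. Markov's inequality and Fact 7 give

$$
e^{cn}\,\mathbb P_t\{\theta_i(t)>\mu_i+\varepsilon\}
\le e^{cn}\,\mathbb E_t\big[e^{\lambda n(\theta_i(t)-\mu_i-\varepsilon)}\big]
=e^{cn+\lambda n(\hat\mu_{i,n}-\mu_i-\varepsilon)+\lambda^2n/2}
=M_{t-1}.\tag{5}
$$

In the $k$-th round counted by $B$, we have $n_i(t-1)\ge k$, because of the initial pull and the $k-1$ earlier counted pulls. Hence

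$$
\frac{e^{cB}-1}{c}=\int_0^Be^{cu}\,du\le\sum_{k=1}^Be^{ck}\le\sum_{t=K+1}^Te^{c\,n_i(t-1)}\,\mathbf 1\{\theta_i(t)>\mu_i+\varepsilon\}.\tag{6}
$$

By (5), each summand on the right has expectation at most $1$. Jensen's inequality now gives $e^{c\,\mathbb E[B]}\le\mathbb E[e^{cB}]\le1+cT$. $\blacksquare$

### B.2 Proofs for Theorem 1

Fix an arm $i$ with $\Delta_i>0$ and take $\varepsilon=\Delta_i/2$. Then $\mu_1-\varepsilon=\mu_i+\varepsilon$ and $c=\Delta_i^2/10$. Whenever arm $i$ is pulled after round $K$, its sample is the largest, so the round is counted by $A$ or by $B$. Thus $n_i(T)\le1+A+B$, and Lemmas 3 and 4 give

$$
\Delta_i\,\mathbb E[n_i(T)]\le\Delta_i+g(\Delta_i),\qquad g(x):=\frac{10\ln(1+Tx^2/10)+21}{x}.
$$

Summing over $i$ proves (2).

**The worst-case regret bound.** The function $g$ decreases on $(0,\infty)$, because its numerator is at least $21$ and has derivative at most $20/x$. Let $\delta=\sqrt{10K\ln(K)/T}$. Since $1+K\ln K\le K^2$ and $21\le31\ln K$, we have $g(\delta)\le51\ln(K)/\delta$. The arms with $\Delta_i\le\delta$ cost at most $T\delta$ in total, and every other arm costs at most $1+g(\delta)$. Using $K\le\sqrt{KT}$ and $K\ge2$, we obtain

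$$
\mathcal R(T)\le T\delta+Kg(\delta)+K\le6.1\sqrt{10KT\ln K}+\sqrt{KT}\le21\sqrt{KT\ln K}.\qquad\blacksquare
$$

## C Proofs for Theorem 5

Let $v=\ln^\alpha(T)\ge1$. Divide all rewards and draws by $\sqrt v$, which changes no decision. The rewards now lie in $[0,v^{-1/2}]\subseteq[0,1]$, and a draw based on $s$ observations has variance $1/s$. Below, means and indices refer to the rescaled problem, while $\Delta_i$ remains the original gap.

Fix $i$ with $\Delta_i>0$. Put $\varepsilon=\Delta_i/(2\sqrt v)$ and $y=\mu_1-\varepsilon=\mu_i+\varepsilon>0$, and define $A$, $B$, $c$, $x_s$ and $M_t$ as before. Again $n_i(T)\le1+A+B$. We regard each batch of TS-MA-$\alpha$ as drawn at the start of the first round that uses it.

**Over-estimation of arm $i$.** Since $y>0$, the index of arm $i$ in a round counted by $B$ equals a draw made at its current number of observations. Different pulls therefore use different draws. So (6) holds with its right side replaced by the sum of $e^{cn}\mathbf 1\{\theta>y\}$ over all draws $\theta$ of arm $i$, where $n$ is its number of observations at the time of the draw.

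The number of draws of arm $i$ in round $t$ is determined by $\mathcal F_{t-1}$ and is at most $\phi$. Each draw satisfies (5). Hence $\mathbb E[e^{cB}]\le1+c\phi T$, and $\mathbb E[B]\le\ln(1+c\phi T)/c$.

**Under-estimation of arm $1$.** Consider first the rounds of TS-TD-$\alpha$ in which $\theta_1(t)$ is a fresh draw. Whether $t$ is such a round is determined by $\mathcal F_{t-1}$, and (4) holds in these rounds. By the proof of Lemma 3, they contribute at most $21/(4\varepsilon^2)$ to $\mathbb E[A]$.

In any other round counted by $A$, under either algorithm, arm $1$ has made $\phi$ draws at its current number $s$ of observations, and all were at most $y$. For fixed $s$, this has probability at most $\mathbb E[\Phi(x_s)^\phi]$, as one sees by generating the $\phi$ Gaussian noises in advance. Each $s$ accounts for at most $T$ rounds, so these rounds contribute at most $T\sum_{s=1}^T\mathbb E[\Phi(x_s)^\phi]$.

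Let $b=\sqrt{\ln^{1-\alpha}(T)/2}$, so that $2vb^2=\ln T$. The tail form of Fact 6 gives

$$
\mathbb P\{x_s>b\}\le e^{-2v(b+\varepsilon\sqrt s)^2}\le e^{-2s\varepsilon^2}/T .
$$

The weighted AM–GM inequality gives $2b^2=\ln^{1-\alpha}(T)\le(1-\alpha)\ln T+1$, a bound also used by Hu et al. (2024). By (3), Jensen's inequality and $mb\le(b^2+m^2)/2$,

$$
\Phi(-b)\ge\tfrac12e^{-b^2/2-mb}\ge\tfrac12e^{-b^2-1/\pi}\ge\tfrac12e^{-1/2-1/\pi}\,T^{-(1-\alpha)/2}.
$$

Allowing for the rounding in $\phi$, and using $\ln T>1$, we get

$$
\phi\,\Phi(-b)\ge2\sqrt{2\pi}\,e^{-1/\pi}\ln T-1\ge2\ln T .
$$

So $\Phi(x_s)^\phi\le e^{-\phi\,\Phi(-b)}\le T^{-2}$ whenever $x_s\le b$. It follows that

$$
T\sum_{s=1}^T\mathbb E\big[\Phi(x_s)^\phi\big]\le\sum_{s\ge1}e^{-2s\varepsilon^2}+1\le\frac1{2\varepsilon^2}+1 .
$$

**Combining the bounds.** Since $c=\Delta_i^2/(10v)$ and $v\ge1$,

$$
\mathbb E[n_i(T)]\le2+\frac{23}{4\varepsilon^2}+\frac{\ln(1+c\phi T)}{c}\le2+v\,\frac{23+10\ln(1+\phi T\Delta_i^2/10)}{\Delta_i^2}.
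$$

Multiplying by $\Delta_i$ and summing gives the problem-dependent bound.

Finally, $\ln\phi=O(\ln T)$ and $\Delta_i\le1$, so $\Delta_i^2\,\mathbb E[n_i(T)]\le C\ln^{1+\alpha}(T)$ for a universal constant $C$. The Cauchy–Schwarz inequality yields

$$
\mathcal R(T)\le\sqrt{\sum_i\Delta_i^2\,\mathbb E[n_i(T)]}\;\sqrt{\sum_i\mathbb E[n_i(T)]}\le\sqrt{CKT\ln^{1+\alpha}(T)}.\qquad\blacksquare
$$
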